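# Identifying a polynomial non-Gaussian graphical model from one of its variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** One coordinate of a Gaussian graphical model says almost nothing about the others. We show that the opposite holds for typical non-Gaussian models. Fix any connected graph and an even degree $D\ge4$. Let the negative log-density be a generic polynomial of degree $D$, with positive leading form, that is Markov with respect to this graph. We prove that the law of a single variable determines the number of variables, the joint density up to an affine change of the unobserved coordinates, and the sparsest graph. Uniqueness holds among all coercive polynomial models of degree at most $D$ that have no more variables. We also treat Gaussian interactions with a term $z_i^D$ added at each node. Within that family, and with the same bound on the number of variables, one marginal almost always determines every parameter, up to the labels and signs of the hidden variables. The graph can then be estimated consistently from samples of one coordinate. The proofs use reduction modulo a prime to recover an algebraic curve from the marginal, and then recover the model from the curve. We give no quantitative bound on the sample size.

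## 1 Introduction

Let $\boldsymbol Z=(Z_1,\dots,Z_d)$ have a smooth positive density $\pi$. Its Markov network $\mathcal G$ joins $i$ and $j$ when $Z_i$ and $Z_j$ are dependent given all other coordinates. Baptista, Marzouk, Morrison and Zahm (2021) learn this graph from the Hessian score
$$
\Omega_{ij}=\mathbb E_\pi\,|\partial_i\partial_j\log\pi(\boldsymbol Z)|^2 ,
$$
whose nonzero off-diagonal entries are the edges. Their method observes every coordinate. They close by suggesting that Hessian information might also reveal hidden variables. The prior question is how much of a hidden network the observed law determines at all. We answer it for generic models with polynomial log-densities, a standard non-Gaussian family (Ren et al., 2021; Pabbaraju et al., 2023; Smedira et al., 2026).

Earlier work restricts the hidden part of the model. In the Gaussian case, marginalization replaces the precision matrix by a Schur complement. Chandrasekaran et al. (2012) separate it into sparse and low-rank parts when the hidden variables are few, but the edges among hidden variables are lost. Other results concern latent class and hidden Markov models (Allman et al., 2009), trees (Choi et al., 2011), locally tree-like graphs (Anandkumar and Valluvan, 2013), and ferromagnetic models (Bresler et al., 2019). Non-Gaussianity is known to help in linear directed models (see Schkoda et al., 2024). Recent papers treat flexible latent distributions (Cui and Xu, 2026) and rank constraints on the observed Hessian in nonlinear causal models (Li et al., 2026). We know of no result that recovers a hidden undirected graph of arbitrary size and shape from one scalar marginal. The closest in spirit is the theorem of Fefferman (1994) that a generic neural network is determined by its input–output map.

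This paper makes three contributions.

First, we show that a generic polynomial model of even degree $D\ge4$ on any connected graph is determined by the law of one variable (Theorem 1). That variable may be a leaf, and the rest of the graph may have any size and any cycles. The number of variables can be read off directly: the least order of a linear differential equation with polynomial coefficients satisfied by the marginal density is $(D-1)^{d-1}$.

Second, we treat a much smaller family, which the first theorem does not cover. Adding a quartic term at each node of a Gaussian model almost always makes the whole interaction matrix identifiable from one coordinate (Theorem 2). Both theorems give consistent estimators of the graph, with no prior bound on its size (Corollary 8).

Third, we provide a tool for comparing marginals that have no closed form. Under a nonsingularity condition, equal marginals force the curves of critical points of the two log-densities to share a component (Theorem 5). The underlying idea comes from the theory of $p$-curvature and arithmetic supports (Katz, 1970; Ogus and Vologodsky, 2007; Kontsevich, 2009; Bitoun, 2019). We give a direct proof of the case we need.

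Section 2 states the two identifiability theorems. Section 3 introduces the critical curve, and Section 4 recovers the model from it. Section 5 treats estimation, Section 6 gives examples, and Section 7 discusses limitations. The longer proofs are in Appendices A–D.

## 2 Polynomial graphical models

Throughout, $D\ge4$ is even. A *potential* is a real polynomial $U$ of degree at most $D$ that is coercive, meaning that it tends to $+\infty$ at infinity. By the Tarski–Seidenberg theorem it grows at least like a positive power of $|z|$, so $\pi\propto e^{-U}$ is a density with all moments. Its graph has an edge $\{i,j\}$ exactly when $\partial_i\partial_jU\not\equiv0$. We write $U_D$ for the homogeneous part of degree $D$.

Let $\mathcal G$ be a connected graph on $d\ge2$ vertices. A *model space* for $\mathcal G$ is a linear space $\mathcal U$ of real polynomials of degree at most $D$ with two properties:

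- $\partial_i\partial_jU\equiv0$ for every $U\in\mathcal U$ and every non-edge $\{i,j\}$;
- for every edge $\{i,j\}$, it contains all polynomials in $(z_i,z_j)$ of degree at most $D$.

Pairwise models form a model space, and so do models with interactions on all cliques. Let $\mathcal U_+$ be the nonempty open cone of those $U$ with $U_D>0$ away from the origin.

The observed variables are $Z_1,\dots,Z_s$, where $s\ge1$. A potential $U'$ in $d'\ge s$ variables *reproduces* $U$ if its first $s$ coordinates have the same joint law. The main case is $s=1$.

**Theorem 1.** *Let $\mathcal U$ be a model space for a connected graph $\mathcal G$. Every $U\in\mathcal U_+$ outside a proper algebraic subset of $\mathcal U$ has graph $\mathcal G$ and the following property. If a potential $U'$ in $d'\le d$ variables reproduces $U$, then:*

*(a) $d'=d$.*

*(b) $U'\circ T-U$ is constant for an invertible affine map $T$ that fixes the observed coordinates.*

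*(c) After relabeling the hidden vertices, the graph of $U'$ contains $\mathcal G$.*

*(d) If $U'$ has no further edges, and no closed neighborhood in $\mathcal G$ is contained in another, then $T$ is diagonal after this relabeling.*

No genericity is required of $U'$. By (c), $\mathcal G$ is the unique sparsest graph among the representations with fewest variables. Part (d) applies to grids and to cycles of length at least four. For these graphs each hidden variable is determined up to location and scale.

The second theorem concerns potentials
$$
U_{J,b}(z)=\frac1D\sum_{i=1}^d z_i^D-\frac12z^\top Jz-b^\top z, \tag{1}
$$
with $J$ symmetric. For $D=4$ this is the $\phi^4$ model on a weighted graph.

**Theorem 2.** *Let $\mathcal G$ be connected. The following holds for Lebesgue almost every $(J,b)$ such that $J_{ij}=0$ on the non-edges of $\mathcal G$. If a potential $U_{J',b'}$ in $d'\le d$ variables reproduces $U_{J,b}$, then $d'=d$, and $(J',b')$ is obtained from $(J,b)$ by permuting the hidden variables and changing their signs. Moreover, the Fisher information of $Z_1$ alone, for all $d(d+3)/2$ parameters of (1), is nonsingular at $(J,b)$.*

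**Remark 3 (Gaussian case).** Both statements fail for $D=2$. The law of $Z_1$ then has two parameters, and a model with no hidden variables reproduces it.

## 3 The critical curve

Write $x=z_1$ and $h=(z_2,\dots,z_d)$, and let $\pi_1$ be the density of $Z_1$. Set
$$
q=D-1,\qquad N=q^{\,d-1}.
$$
We call $U$ *nonsingular* if the forms $\partial_iU_D(0,h)$, $i\ge2$, have no common complex zero other than $h=0$. Every potential (1) is nonsingular.

### 3.1 Definition

We use standard facts about regular sequences (see Eisenbud, 1995, Chapters 17–18).

**Lemma 4.** *Let $F_2,\dots,F_d\in\mathbb C[x,h]$ have degree at most $q$. Suppose that their parts of degree $q$, restricted to $x=0$, vanish together only at $h=0$. Let $\mathcal I$ be the ideal that the $F_i$ generate.*

*(a) $\mathbb C[x,h]/\mathcal I$ is a free $\mathbb C[x]$-module of rank $N$. Any monomial basis of $\mathbb C[h]$ modulo the restricted forms is a basis of it. Such a basis contains every monomial of degree less than $q$.*

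*(b) Each $f\in\mathcal I$ equals $\sum_ig_iF_i$ with $\deg g_i\le\deg f-q$.*

*(c) Every common zero of the $F_i$ satisfies $|h|\le C(1+|x|)$.*

Part (c) holds because the restricted forms have norm at least $c|h|^q$, which dominates the other terms when $|h|\gg1+|x|$.

For nonsingular $U$, apply the lemma to $F_i=\partial_iU$, and put
$$
K_U=\mathbb C(x)[h]/(\partial_2U,\dots,\partial_dU).
$$
Let $R_U(x,\xi)\in\mathbb C[x,\xi]$ be the characteristic polynomial of multiplication by $\partial_xU$ on this algebra. It is monic of degree $N$ in $\xi$. Its roots are the values of $\partial_xU$ at the complex critical points of $h\mapsto U(x,h)$. We call $\{R_U=0\}$ the *critical curve*.

If $R_U$ is irreducible, then $K_U$ is the field generated by $x$ and $\xi=\partial_xU$, and $\mathcal I$ is prime. The slope of the curve is then
$$
\frac{d\xi}{dx}=\partial_x^2U-\nabla^2_{xh}U\,(\nabla^2_{hh}U)^{-1}\,\nabla^2_{hx}U .
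$$
Thus the curve records the Schur complement of the Hessian. For a Gaussian this is one number. Here it is an algebraic function.

### 3.2 The marginal determines the curve

Laplace's method relates $\pi_1$ to the critical points only approximately. The following relation is exact.

**Theorem 5.** *Let $U$ and $U'$ be nonsingular potentials, in any numbers of variables.*

*(a) If their first marginals agree, then $R_U$ and $R_{U'}$ have a nonconstant common factor.*

*(b) If $R_U$ is irreducible, then the least order of a nonzero homogeneous linear differential equation over $\mathbb C[x]$ satisfied by $\pi_1$ is $N$. In that case the functions $\int h^\alpha\pi(x,h)\,dh$, for $h^\alpha$ in a basis from Lemma 4, are linearly independent over $\mathbb C(x)$.*

Appendix A contains the proof.

### 3.3 Regularity on every connected graph

Homogenize $\partial_2U,\dots,\partial_dU$ to degree $q$ with a new variable $w$. For nonsingular $U$, they define a complete intersection curve $\overline C_U\subset\mathbb P^d$ on which $w$ and $x$ have no common zero. We call it smooth if the Jacobian of these equations has rank $d-1$ at each of its points.

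A model space is a thin subspace of all polynomials, so generic properties have to be checked inside it.

**Proposition 6.** *Let $\mathcal U$ be a model space for a connected graph $\mathcal G$. Outside a proper algebraic subset of $\mathcal U$:*

*(i) $U$ is nonsingular and $R_U$ is irreducible.*

*(ii) $\overline C_U$ is smooth.*

*(iii) The polynomials $\partial_i\partial_jU$, indexed by the vertices ($i=j$) and the edges of $\mathcal G$, are linearly independent.*

*Property (i) also holds outside a proper algebraic subset of the parameters $(J,b)$ in Theorem 2.*

The proof, in Appendix B, perturbs a triangular system of equations built along a spanning tree.

## 4 Recovering the hidden structure

### 4.1 Comparison of two models

**Proposition 7.** *Let $U$ be a nonsingular potential with $R_U$ irreducible. Let $U'$ be a potential in $d'\le d$ variables that reproduces $U$.*

*(a) We have $d'=d$, the potential $U'$ is nonsingular, and $R_{U'}=R_U$. Hence $K_{U'}$ and $K_U$ are identified with one field $K=\mathbb C(x,\xi)$.*

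*(b) Suppose that $z'=Tz$ in $K$ for a complex affine map $T$. Then $T$ is real and invertible, it fixes the observed coordinates, and $U'\circ T-U$ is constant.*

This is proved in Appendix C. The hidden variables of both models are now functions on the same curve. It remains to show that they are affinely related. The strategy of recovering a polynomial from its Jacobian ideal is familiar from generic Torelli theorems (Donagi, 1983).

### 4.2 The hidden variables

*Proof of Theorem 1(a) and (b).* Let $U$ satisfy (i)–(iii) of Proposition 6. Part (a) is Proposition 7(a).

Each $z'_k$ is a rational function on the smooth curve $\overline C_U$. Lemma 4(c), applied to $U'$, gives $|z'_k|\le C(1+|x|)$ at all but finitely many points. So $z'_k$ is regular where $w\ne0$, and $z'_k/x$ is regular where $w=0$. Equivalently, $wz'_k$ is a global section of $\mathcal O(1)$.

On a complete intersection of positive dimension, every such section is the restriction of a linear form (Hartshorne, 1977, Exercise III.5.5). Therefore $z'_k$ is an affine function of $z$ in $K$, and Proposition 7(b) applies. ∎

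### 4.3 The graph

The next argument adapts ideas of Draisma et al. (2013) and Zhang et al. (2024).

*Proof of Theorem 1(c) and (d).* By (iii), $U$ has graph $\mathcal G$, and its Hessians span the space of symmetric matrices that vanish on the non-edges. Let $A$ be the linear part of $T^{-1}$. Then $(A^\top SA)_{kl}=0$ for every $S$ in this space and every non-edge $\{k,l\}$ of $U'$.

Some term in the expansion of $\det A$ is nonzero, so we may relabel the variables of $U'$ to make every $A_{ii}$ nonzero. The relabeling fixes the observed vertices, because their rows of $A$ are unit vectors.

Write $E_{ij}$ for the matrix units. Suppose that an edge $\{i,j\}$ of $\mathcal G$ is missing for $U'$. The choice $S=E_{ii}$ gives $A_{ij}=0$. The choice $S=E_{ij}+E_{ji}$ then gives $A_{ii}A_{jj}=0$, a contradiction. This proves (c).

For (d), suppose that the two graphs agree and that $A_{ij}\ne0$ for some $j\ne i$. The choice $S=E_{ii}$ shows that the support of row $i$ is a clique, so $j$ is adjacent to $i$. Suppose that a neighbor $k\ne j$ of $i$ is not adjacent to $j$. Then $A_{ik}=0$, and $S=E_{ik}+E_{ki}$ gives $A_{ij}A_{kk}=0$, which is false. So the closed neighborhood of $i$ lies in that of $j$, contrary to the hypothesis. ∎

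### 4.4 Gaussian interactions

For the potentials (1), the curve $\overline C_U$ is singular at infinity, and the argument of Section 4.2 does not apply. We use growth rates instead. As $x\to\infty$ along the critical points, a variable at graph distance $\ell$ from vertex 1 grows like $x^{q^{-\ell}}$. Appendix D uses these scales to match the variables of two models one layer at a time, and so proves Theorem 2.

## 5 Learning the Markov structure

Fix $D$ and one model space for each finite connected graph. The generic potentials of Theorem 1 form an open set in each space. Write the union of these sets as $\mathcal K_1\cup\mathcal K_2\cup\cdots$, where each $\mathcal K_j$ is compact and belongs to one graph $\mathcal G_j$. Let $F_U$ be the distribution function of $Z_1$ under $U$. The following enumeration is in the manner of Dembo and Peres (1994).

**Algorithm 1.**

1. Compute the empirical distribution function $\widehat F_n$ of $n$ independent observations of $Z_1$.
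2. Find the least $j\le n$ with $\min_{U\in\mathcal K_j}\|\widehat F_n-F_U\|_\infty\le\sqrt{(\log n)/n}$.
3. Return $\mathcal G_j$, or a single vertex if there is no such $j$.

**Corollary 8.** *For every $U\in\bigcup_j\mathcal K_j$ there is $n_0(U)$ such that, for $n\ge n_0(U)$, Algorithm 1 returns the graph of $U$, up to the labels of the hidden vertices, with probability at least $1-2n^{-2}$. With suitable sets $\mathcal K_j$, the same holds for almost every parameter in Theorem 2.*

*Proof.* Two generic potentials with the same first marginal have the same graph. Indeed, Theorem 1(a), applied to the larger model, shows that their sizes agree, and (c) then applies in both directions.

Let $j_*$ be the least index such that some element of $\mathcal K_{j_*}$ has distribution function $F_U$. By continuity and compactness, the distribution functions from the earlier sets stay at a positive distance from $F_U$. For large $n$, the algorithm therefore selects $j_*$ whenever $\|\widehat F_n-F_U\|_\infty\le\sqrt{(\log n)/n}$. This event fails with probability at most $2n^{-2}$ (Massart, 1990).

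For Theorem 2, choose compact subsets of its full-measure sets that exhaust them up to null sets, and argue in the same way. ∎

## 6 Examples

### 6.1 A chain observed at one end

Let $U=(x^4+y^4+z^4)/4-\alpha xy-\beta yz$ with $\alpha\beta\ne0$. The critical equations are $y^3=\alpha x+\beta z$ and $z^3=\beta y$, and $\xi=x^3-\alpha y$. With $t=x^3-\xi$, the critical curve is
$$
(t^3-\alpha^4x)^3=\alpha^8\beta^4\,t .
$$
It is parametrized by $z$, and its equation is irreducible of degree $9$ in $\xi$. The degree shows that there are two hidden variables. The coefficients give $|\alpha|$ and $|\beta|$, although $\beta$ couples two variables that are never observed.

### 6.2 Why the restrictions are needed

Let $U\in\mathcal U_+$, and set $\widetilde U=U+(z_{d+1}-z_d)^D$. This potential has a connected graph and a positive leading form. Integrating out $z_{d+1}$ returns the original density. So the bound $d'\le d$ cannot be dropped from Theorem 1. Taking $\widetilde U$ as the true model shows that the exceptional set cannot be dropped either.

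## 7 Discussion

In a generic polynomial model of even degree at least four, marginalization loses only the choice of affine coordinates for the hidden variables. Among polynomial models, the loss of the hidden graph is special to degree two and to exceptional parameters. Several questions remain.

**Sample size.** We do not bound $n_0$ in Corollary 8 or the smallest eigenvalue of the Fisher information in Theorem 2. We expect both to deteriorate rapidly with the distance from the observed vertices. Algorithm 1 establishes consistency and is not meant to be efficient.

**Larger representations.** We do not classify the potentials with more than $d$ variables that reproduce a given marginal.

**Other families.** The proofs use the exact polynomial form of the log-density. They do not cover unknown nonlinear transformations of the observed variables, or general pullbacks through triangular transport maps.

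## Appendix A. Proof of Theorem 5

*Step 1: integration by parts.* Define operators $\nabla_i=\partial_i-\partial_iU$ on polynomials, and let
$$
\Phi(f)(x)=\int f(x,h)\,\pi(x,h)\,dh .
$$
The form $U_D(0,h)$ is nonnegative by coercivity. A nonzero real zero of it would be a critical point, so it is positive definite. Hence $\Phi(f)$ is entire. The map $\Phi$ is $\mathbb C[x]$-linear and satisfies
$$
\Phi(\nabla_if)=0\quad(i\ge2),\qquad \Phi(\nabla_1f)=\frac{d}{dx}\Phi(f). \tag{2}
$$

Put $f_i=\partial_iU_D(0,h)$, and choose an integer $e$ larger than the degree of every basis monomial $h^\alpha$. Each monomial in $h$ of degree at most $e$ is a combination of basis monomials plus a sum $\sum g_if_i$, with all terms homogeneous of the same degree.

Let $\mathcal A\subset\mathbb C$ be a finitely generated ring containing the finitely many coefficients in these identities and those of $U$. Monomials of higher degree are multiples of monomials of degree $e$, so they have such expressions over $\mathcal A$ too. The polynomial $g_if_i+\nabla_ig_i$ has smaller degree in $h$ than $g_if_i$. Induction on this degree gives
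$$
\mathcal A[x,h]=\sum_\alpha\mathcal A[x]\,h^\alpha+\sum_{i\ge2}\nabla_i\,\mathcal A[x,h]. \tag{3}
$$
This remains true when $\mathcal A$ is enlarged. In particular, the $N$ functions $\Phi(h^\alpha)$ span the image of $\Phi$ over $\mathbb C[x]$.

*Step 2: reduction modulo a prime.* Define $\Phi'$ in the same way for $U'$. For part (b), take $U'=U$. The two images span a finite-dimensional $\mathbb C(x)$-space of meromorphic functions that is closed under differentiation. Identify it with $\mathbb C(x)^r$ using a basis whose first element is
$$
e_1=\pi_1=\Phi(1)=\Phi'(1).
$$
Differentiation becomes $\mathcal D=d/dx+B$ for a rational matrix $B$.

Let $\delta(x)$ be a monic common denominator of $B$ and of the images of the basis monomials of both models. Enlarge $\mathcal A$ so that (3) holds for both models, and so that it contains the coefficients of $\delta$ and of all these numerators. By (2) and (3), $\Phi$ and $\Phi'$ send polynomials over $\mathcal A$ into $\mathcal A[x,1/\delta]^r$.

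The Cayley–Hamilton theorem gives a polynomial identity
$$
R_U(x,\partial_xU)=\sum_{i\ge2}G_i\,\partial_iU, \tag{4}
$$
and there is a similar one for $U'$. Adjoin their coefficients to $\mathcal A$.

Let $\mathfrak m$ be any maximal ideal of $\mathcal A$. Since $\mathcal A$ is finitely generated over $\mathbb Z$, the field $k=\mathcal A/\mathfrak m$ is finite. Call its characteristic $p$. The maps $\Phi$ and $\Phi'$ are $\mathcal A$-linear, so they descend to polynomials over $k$, with values in $k(x)^r$. The identities (2) and (4) persist, with $\mathcal D$ in place of $d/dx$, and $e_1\ne0$.

*Step 3: $p$th powers.* In characteristic $p$ we have $\partial^p=0$ and Jacobson's formula
$$
(\partial+f)^p=\partial^p+f^p+\partial^{p-1}(f).
$$
So $\nabla_i^p$ is multiplication by $-(\partial_iU)^p$ for every $i$. By the Leibniz rule, $\psi=\mathcal D^p$ is $k(x)$-linear. Define a ring homomorphism $\rho$ from $k[x,\xi]$ to the endomorphisms of $k(x)^r$ by
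$$
\rho\Big(\sum c_{ab}x^a\xi^b\Big)=\sum c_{ab}^p\,x^{pa}(-\psi)^b .
$$
By (2), $(-\psi)^be_1=\Phi((\partial_xU)^{pb})$. Raising (4) to the power $p$ therefore gives
$$
\rho(R_U)e_1=\Phi\big(R_U(x,\partial_xU)^p\big)=-\sum_{i\ge2}\Phi\big(\nabla_i^p(G_i^p)\big)=0. \tag{5}
$$
In the same way, $\rho(R_{U'})e_1=0$.

*Step 4: proof of (a).* If $R_U$ and $R_{U'}$ are coprime, their resultant gives an identity $aR_U+a'R_{U'}=g(x)$ with polynomial coefficients and $g$ monic. Adjoin its coefficients to $\mathcal A$ before choosing $\mathfrak m$. Applying $\rho$ gives $g(x)^pe_1=0$, a contradiction.

*Step 5: proof of (b).* The Bertini–Noether theorem says that an absolutely irreducible polynomial over a domain stays absolutely irreducible modulo every prime ideal that avoids a certain nonzero element (Fried and Jarden, 2008, Section 9.4). Invert this element in $\mathcal A$, together with a nonzero coefficient of the discriminant of $R_U$ in $\xi$.

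Then the reduction $\sum c_{ab}x^a\xi^b$ of $R_U$ is irreducible and separable over $k(x)$. So $\sum c_{ab}^px^{pa}\xi^b$ is irreducible and separable over $k(x^p)$. It stays irreducible over the purely inseparable extension $k(x)$. By (5), it is the minimal polynomial of $-\psi$ on $e_1$. The vectors $\psi^je_1$ thus span a space of dimension $N$.

Suppose that $\pi_1$ satisfies an equation of order $n$. Make its leading coefficient monic, and include its coefficients in $\mathcal A$. The $k(x)$-span of $e_1,\dots,\mathcal D^{n-1}e_1$ is stable under $\mathcal D$, hence under $\psi$. Therefore $n\ge N$.

So the derivatives of $\pi_1$ span at least $N$ dimensions over $\mathbb C(x)$. They lie in the span of the $N$ functions $\Phi(h^\alpha)$. Both claims follow. ∎

## Appendix B. Proof of Proposition 6

*Openness.* Allow complex coefficients. Nonsingularity and smoothness are Zariski open conditions by projective elimination, and (iii) is a rank condition.

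In Lemma 4, the characteristic polynomial of a polynomial $u$ has coefficients that are regular functions of the coefficients of $u$ and the $F_i$. Its degree in $x$ is at most $N\deg u$, by part (c). Among monic polynomials with these degree bounds, the reducible ones form a Zariski closed set, because multiplication of monic factors is a proper polynomial map. So (i) is open too.

It now suffices to give one example for each condition. For (iii), take $\sum_{\{i,j\}\in\mathcal G}z_i^2z_j^2+\lambda\sum_iz_i^4$ with $\lambda$ large.

*Construction.* Choose a spanning tree rooted at 1, numbered so that parents precede their children. Start from $U^{(1)}=x^D/D$. At step $k$, write $z=z_k$, let $y$ be its parent variable, and set
$$
U^{(k)}=U^{(k-1)}+\varepsilon W,\qquad W=z^D/D-z\,g(y).
$$
For a model space, take $g(y)=y^q-c$. For the family (1), take $g(y)=y-c$; rescaling the hidden variables at the end puts the result in the form (1).

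For $\varepsilon\ne0$, the critical equations are equivalent to
$$
\partial_iU^{(k-1)}+\varepsilon\,\partial_iW=0\quad(2\le i<k),\qquad z^q=g(y). \tag{6}
$$
This system also makes sense at $\varepsilon=0$. We show by induction that (i) holds for all but finitely many $c$ and all sufficiently small $\varepsilon\ne0$.

*Irreducibility.* System (6) satisfies the hypothesis of Lemma 4 at $\varepsilon=0$, hence for small $\varepsilon$. By Lemma 4(a), $y$ is a nonconstant element of the field $K_{U^{(k-1)}}$. So for all but finitely many $c$, the function $g(y)$ has zeros on the corresponding smooth curve, and they are all simple. By Eisenstein's criterion, $z^q-g(y)$ is irreducible over this field.

Thus the $\mathbb C(x)$-algebra defined by (6) is a field at $\varepsilon=0$. Choose a polynomial that is a primitive element of it. Its characteristic polynomial stays irreducible for small $\varepsilon$, so the algebra remains a field. Hence $R_{U^{(k)}}$ is a power of an irreducible polynomial. It suffices to show that its roots are distinct for some $x$.

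Choose $x$ such that, at $\varepsilon=0$:

- all solutions of (6) are simple;
- the roots of $R_{U^{(k-1)}}$ are distinct;
- $d(z^D)/dx\ne0$ along every solution.

These conditions exclude finitely many values. Nearby, the solutions are analytic in $(x,\varepsilon)$. Since they are critical points, their critical values are
$$
v(x)-\varepsilon\,\frac qD\,z(x)^D+O(\varepsilon^2),
$$
where $v$ is a critical value of $U^{(k-1)}$ and $z(x)$ is taken at $\varepsilon=0$. The roots of $R_{U^{(k)}}$ are the $x$-derivatives of these values.

Solutions over different critical points of $U^{(k-1)}$ give roots that already differ at $\varepsilon=0$. Solutions over the same point differ by $z\mapsto\zeta z$ with $\zeta^q=1$. This multiplies $z^D$ by $\zeta$, so their roots differ at first order in $\varepsilon$. This proves (i).

*Smoothness.* Take $g(y)=y^q-c$. Add to the induction hypothesis that the projective curve is smooth and that no $z_i$ vanishes at its points with $w=0$. This holds for $k=1$.

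At $\varepsilon=0$, the new homogeneous equation is $z^q=y^q-cw^q$. Where $w=0$, it gives $z\ne0$. Where $z\ne0$, its $z$-derivative is nonzero, so the Jacobian has full rank. Where $z=0$, the Jacobian has full rank because $g(y)$ has a simple zero on the previous curve. Both properties persist for small $\varepsilon$, by compactness of projective space. This proves (ii). ∎

## Appendix C. Proof of Proposition 7

*(a)* We use two published results, only to show that $U'$ is nonsingular. Let $f$ be a complex polynomial of degree $e\ge2$ in $m$ variables.

- The dimension of $\mathbb C[h]/\sum_i(\partial_i-\partial_if)\mathbb C[h]$ is the reduced Betti number of the general fiber of $f$ in degree $m-1$ (Dimca and Saito, 1993).
- This number is at most $(e-1)^m$, with equality only if the gradient of the leading form of $f$ vanishes only at the origin (Siersma and Tibăr, 2011). The case $m=1$ is elementary.

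Let $n'$ be the dimension over $\mathbb C(x)$ of
$$
\mathbb C(x)[h']\Big/\sum_{i\ge2}(\partial_i-\partial_iU')\,\mathbb C(x)[h'] .
$$
It can be computed by substituting for $x$ a complex number that is transcendental over the coefficients of $U'$. If $d'>1$, coercivity makes the degree in $h'$ at least two, and the cited results apply. If $d'=1$, then $n'=1$. In all cases $n'\le q^{d'-1}$, with equality only if $U'$ is nonsingular.

The identities (2) hold for every potential, as identities of smooth functions of real $x$. A linear dependence among the classes of $(\partial_x-\partial_xU')^j1$, $0\le j\le n'$, therefore gives a differential equation for $\pi_1$ of order at most $n'$. Theorem 5(b) yields
$$
q^{d-1}\le n'\le q^{d'-1}.
$$
So $d'=d$ and $U'$ is nonsingular. By Theorem 5(a), the irreducible polynomial $R_U$ divides $R_{U'}$. Both are monic of degree $N$ in $\xi$, so they are equal.

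*(b)* By Lemma 4(a), the elements $1,z_1,\dots,z_d$ of $K$ are linearly independent over $\mathbb C$. So are $1,z'_1,\dots,z'_d$. Hence $T$ is unique and invertible, and it fixes $x$. Conjugation of coefficients defines the same automorphism of $K$ for both models, since it fixes $x$ and $\xi$. It fixes $z$ and $z'$, so $T$ is real.

Put $Q=U'\circ T-U$. In $K$, both $\nabla U(z)$ and $\nabla U'(z')$ equal $(\xi,0,\dots,0)$. By the chain rule, all partial derivatives of $Q$ lie in the prime ideal $\mathcal I$. So $Q$ equals a constant $c$ on the irreducible curve that $\mathcal I$ defines, and $Q-c\in\mathcal I$. Since $\deg Q\le q+1$, Lemma 4(b) gives
$$
Q-c=\sum_{i\ge2}\ell_i\,\partial_iU
$$
with each $\ell_i$ affine.

Differentiating in $h$ gives $(\nabla^2_{hh}U)\ell=0$ in $K$. This Hessian is invertible over $K$ by the Jacobian criterion, because $K$ is a finite separable extension of $\mathbb C(x)$. So each $\ell_i$ vanishes in $K$. Being affine, it is the zero polynomial. Hence $Q=c$.

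Finally, $T\boldsymbol Z$ has the law defined by $U'$. For an observed index $j$, it follows that $\mathbb E[(T\boldsymbol Z)_j-Z_j\mid Z_1]=0$. The linear independence in Theorem 5(b) forces the affine function $(Tz)_j-z_j$ to be zero. ∎

## Appendix D. Proof of Theorem 2

Assume that $R_U$ is irreducible and that the edge weights $J_{ij}$ are algebraically independent over $\mathbb Q$. By Proposition 6, this excludes a null set.

Proposition 7(a) gives $d'=d$ and a common field $K$. The graph of $U'$ is connected, since otherwise deleting a component would give a smaller model with the same first marginal. In $K$ we have $z_1=z'_1=x$ and
$$
z_i^q=\sum_jJ_{ij}z_j+b_i+\mathbf 1_{\{i=1\}}\xi, \tag{7}
$$
together with the primed equations. We will rescale the hidden $z'_i$ by nonzero constants. This preserves the form of (7) and the support of $J'$. Beyond its support, the symmetry of $J'$ is not used in the matching argument.

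Let $L_\ell$ and $L'_\ell$ be the sets of vertices at distance $\ell$ from vertex 1 in the two graphs.

*Step 1: a limit at infinity.* For large real $x$, put $t_\ell=x^{q^{-\ell}}$. Choose uniformly one of the $N$ critical points of $U(x,\cdot)$. Through $K$, this also chooses a uniform critical point of $U'(x,\cdot)$.

In the variables $c_k=z_k/t_\ell$, for $k\in L_\ell$, the hidden equations in (7) converge coefficientwise as $x\to+\infty$ to
$$
c_1=1,\qquad c_k^q=\sum_{j\in L_{\ell-1}}J_{kj}c_j\quad(k\in L_\ell,\ \ell\ge1). \tag{8}
$$
The leading terms $c_k^q$ do not change. So the solutions stay bounded and converge, with multiplicity, to those of (8).

The limiting law is as follows. Given the earlier layers, the variables in a layer are independent uniform $q$th roots of the right sides of (8). The same holds for the primed model. Fix a sequence $x_n\to\infty$ along which the joint law converges, and denote the limit by $(c,c')$.

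Let $F_\ell\subset\mathbb C$ be the algebraic closure of the field generated by the edge weights within $L_0\cup\dots\cup L_\ell$. By induction and algebraic independence, every value of $c_j$, for $j\in L_\ell$, is a nonzero element of $F_\ell$. The coordinates in a hidden layer can be rotated separately, so the possible values of $c_{L_\ell}$ span $\mathbb C^{L_\ell}$.

We prove by induction on $\ell$ that, after relabeling and rescaling, the layers up to $\ell$ coincide and $z'_j=z_j$ on them. The case $\ell=0$ is clear. Assume the claim for $\ell$, and fix $i\in L_\ell$. Call a neighbor of $i$ in layer $\ell+1$ a *child*. We use $k$ for its children in $\mathcal G$, and $r$ for its children in the primed graph.

*Step 2: the sums over children agree.* Subtracting the two versions of (7) gives
$$
\sum_{j\in L_0\cup\dots\cup L_\ell}(J_{ij}-J'_{ij})z_j+\sum_kJ_{ik}z_k-\sum_rJ'_{ir}z'_r+b_i-b'_i=0 .
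$$
All coefficients in the first sum vanish. Otherwise, dividing by the scale of the earliest layer with a nonzero coefficient would give a linear relation among the $c_j$ of that layer.

Now divide by $t_{\ell+1}$. With $a_k=J_{ik}c_k$ and $a'_r=J'_{ir}c'_r$, we obtain
$$
S:=\sum_ka_k=\sum_ra'_r\qquad\text{almost surely.} \tag{9}
$$
Let $\gamma$ be the common value of $c$ and $c'$ on the layers up to $\ell$. Then $a_k^q=\mu_k(\gamma)$ and $(a'_r)^q=\mu'_r(\gamma)$, for the nonzero linear forms
$$
\mu_k(\gamma)=J_{ik}^q\sum_{j\in L_\ell}J_{kj}\gamma_j,\qquad
\mu'_r(\gamma)=(J'_{ir})^q\sum_{j\in L_\ell}J'_{rj}\gamma_j .
$$
For different $k$, the numbers $\mu_k(\gamma)$ are nonconstant polynomials over $F_\ell$ in disjoint sets of independent edge weights. So in every realization the $a_k$ are algebraically independent over $F_\ell$. In particular they are linearly independent over $F_\ell$, and the $\mu_k(\gamma)$ are distinct and nonzero.

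*Step 3: given $\gamma$, each $a'_r$ is zero or equals one $a_k$.* Fix $\gamma$ and a realization. For every $q$th root of unity $\zeta$, the number $S+(\zeta-1)a'_r$ is a possible value of $S$ given $\gamma$. It therefore has the form $\sum_k\zeta_ka_k$ with $\zeta_k^q=1$.

It follows that $a'_r=\sum_k\beta_ka_k$ with algebraic $\beta_k$, and that $|1-\beta_k+\zeta\beta_k|=1$ for every $\zeta$. Since $q\ge3$, this forces $\beta_k\in\{0,1\}$. Thus $a'_r=\sum_{k\in A}a_k$ for some set $A$ of children.

Other realizations with the same $\gamma$ multiply $a'_r$ and each $a_k$ by roots of unity. By linear independence they give the same set $A$. Given $\gamma$, the variable $a'_r$ takes at most $q$ values, while the sum takes $q^{|A|}$. So $|A|\le1$.

*Step 4: the matching does not depend on $\gamma$.* Consider polynomials over $F_\ell$ in the edge weights between $L_\ell$ and $L_{\ell+1}$. Let $\varphi_k$ extract the coefficient of the monomial $J_{ik}^{q+1}$, and extend it to an $F_\ell$-linear map $\mathbb C\to F_\ell$. It sends $\mu_k(\gamma)$ to $\gamma_i$, and it sends the corresponding values for the other children to zero.

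By Step 3, $\varphi_k(\mu'_r(\gamma))/\gamma_i$ is the indicator that $a'_r=a_k$. By linearity it also equals
$$
\sum_{j\in L_\ell}\theta_j\gamma_j/\gamma_i
$$
for constants $\theta_j$. If $\theta_j\ne0$ for some $j\ne i$, rotating $\gamma_j$ would produce $q\ge3$ different values of an indicator. So the indicator is constant.

The form $\mu'_r$ is nonzero at some possible $\gamma$. Hence there is a child $k$ with $a'_r=a_k$ almost surely. Since the possible values of $\gamma_{L_\ell}$ span, $\mu'_r=\mu_k$ as linear forms. By (9) and linear independence, every child $k$ occurs in this way.

*Step 5: matched variables are proportional in $K$.* For a matched pair, put $u=J_{ik}z_k$ and $u'=J'_{ir}z'_r$. Expand $u^q-(u')^q$ by (7). The terms from layer $\ell$ cancel, because $\mu_k=\mu'_r$. So
$$
u^q-(u')^q=O(t_{\ell+1}).
$$
Each critical point over $x_n$ has probability $1/N$. Step 4 therefore shows that, at all of these points, $u'/u\to1$ and $|u|/t_{\ell+1}$ stays bounded away from zero. Factoring the difference of powers gives
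$$
u-u'=O\big(t_{\ell+1}^{\,2-q}\big)\to0 .
$$
The element $u-u'$ is integral over $\mathbb C[x]$. The lower coefficients of its characteristic polynomial are thus polynomials in $x$, and they tend to zero along $x_n$. They vanish identically, so $u=u'$.

Now let $i$ range over $L_\ell$. Every variable in either of the two next layers is proportional to a variable in the other. The variables of each model are linearly independent, so this correspondence is a bijection. This completes the induction.

*Step 6: conclusion.* Undo the rescalings. We have shown that $z'=Tz$ in $K$, where $T$ permutes and scales the coordinates. By Proposition 7(b), $T$ is real, it fixes the observed coordinates, and $U'\circ T-U$ is constant. Comparing the coefficients of $z_k^D$ shows that every scale factor is $\pm1$.

For the Fisher information, a nonzero direction in $(J,b)$ perturbs $-U$ by a nonconstant polynomial $Q$ of degree at most two. The score of $Z_1$ in this direction is $\mathbb E[Q\mid Z_1]-\mathbb EQ$. Since $2<q$, the polynomial $Q-\mathbb EQ$ is a nonzero $\mathbb C[x]$-combination of basis monomials. By Theorem 5(b), the score is not identically zero. ∎

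## References

Allman, E., Matias, C., and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Anandkumar, A., and Valluvan, R. (2013). Learning loopy graphical models with latent variables. *Ann. Statist.* 41.

Baptista, R., Marzouk, Y., Morrison, R., and Zahm, O. (2021). Learning non-Gaussian graphical models via Hessian scores and triangular transport. arXiv:2101.03093.

Bitoun, T. (2019). On the $p$-supports of a holonomic D-module. *Invent. Math.* 215.

Bresler, G., Koehler, F., and Moitra, A. (2019). Learning restricted Boltzmann machines via influence maximization. *STOC*.

Chandrasekaran, V., Parrilo, P., and Willsky, A. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Choi, M., Tan, V., Anandkumar, A., and Willsky, A. (2011). Learning latent tree graphical models. *J. Mach. Learn. Res.* 12.

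Cui, C., and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Dembo, A., and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.

Dimca, A., and Saito, M. (1993). On the cohomology of a general fiber of a polynomial map. *Compositio Math.* 85.

Donagi, R. (1983). Generic Torelli for projective hypersurfaces. *Compositio Math.* 50.

Draisma, J., Kuhnt, S., and Zwiernik, P. (2013). Groups acting on Gaussian graphical models. *Ann. Statist.* 41.

Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.

Fried, M., and Jarden, M. (2008). *Field Arithmetic*, third edition. Springer.

Hartshorne, R. (1977). *Algebraic Geometry*. Springer.

Katz, N. (1970). Nilpotent connections and the monodromy theorem. *Publ. Math. IHÉS* 39.

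Kontsevich, M. (2009). Holonomic D-modules and positive characteristic. *Japan. J. Math.* 4.

Li, Z., Cai, R., Xie, F., et al. (2026). Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Ogus, A., and Vologodsky, V. (2007). Nonabelian Hodge theory in characteristic $p$. *Publ. Math. IHÉS* 106.

Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A., and Risteski, A. (2023). Provable benefits of score matching. *NeurIPS*.

Ren, C., Misra, S., Vuffray, M., and Lokhov, A. (2021). Learning continuous exponential families beyond Gaussian. arXiv:2102.09198.

Schkoda, D., Robeva, E., and Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

Siersma, D., and Tibăr, M. (2011). Betti bounds of polynomials. *Moscow Math. J.* 11.

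Smedira, D., Jayakumar, A., Misra, S., Vuffray, M., and Lokhov, A. (2026). Finite sample bounds for learning with score matching. arXiv:2605.14168.

Zhang, K., Xie, S., Ng, I., and Zheng, Y. (2024). Causal representation learning from multiple distributions: a general setting. *ICML*.
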